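# On Global Optimality Conditions for Nonlinear Optimal Control Problems with Degenerate Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of $g(x(T))$ for a nonlinear control system with compact control set, fixed time and free endpoint. Clarke, Hiriart-Urruty and Ledyaev proved that a pair is globally optimal if all relaxed pairs with the same cost satisfy the Pontryagin maximum principle in nondegenerate form. Under their standing hypotheses we weaken both requirements. A pair which is not a global minimizer is a global maximizer if the Hamiltonian is constant along each piecewise constant control of its level set, and no adjoint arc of this level set annihilates identically all the Lie brackets of the system. For analytic systems, and for systems satisfying the strong accessibility rank condition at the initial point, we obtain a necessary and sufficient condition with no nondegeneracy assumption. It holds for every continuous $g$, the gradient being replaced by normals to a sublevel set, and it fails for general $C^\infty$ systems. Finally, let brackets of length at most $r$ span the state space at the initial point, and let $g$ be differentiable and Lipschitz. Then an error smaller than $\varepsilon|g'(x(T))|$ in the maximum principle on a level set places that level within $O(\varepsilon^{1/r})$ of the global maximum or minimum. The exponent is sharp.

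**Key words:** Optimal control, Pontryagin maximum principle, Global optimality, Singular extremals, Lie brackets

## 1. Introduction

We study the control system
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n, \tag{1.1}$$
on a fixed interval $[0,T]$. Controls are measurable functions with values in a compact set $\mathbb U\subset\mathbb R^l$, and a control together with its trajectory forms a *pair* $(\mathbf x,\mathbf u)$. The question is how to recognize a global solution of the following problem.

PROBLEM $(\mathcal P)$. *Find a pair for which $g(x(T))$ is as large as possible.*

Put $H(p,x,u)=\langle p,f(x,u)\rangle$. An *adjoint arc* of a pair is a solution of
$$\dot p(t)=-H'_x(p(t),x(t),u(t)). \tag{1.2}$$
By the maximum principle (Pontryagin et al., 1962), an optimal pair and its adjoint arc with $p(T)=g'(x(T))$ satisfy
$$H(p(t),x(t),u(t))=\max_{v\in\mathbb U}H(p(t),x(t),v)\quad\text{for a.a. }t\in[0,T]. \tag{1.3}$$

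For one pair, (1.3) is far from sufficient. Clarke, Hiriart-Urruty and Ledyaev (1998) showed that it becomes sufficient when imposed on every relaxed pair having the same cost as the candidate, provided that each of these pairs is *nondegenerate*:
$$\max_{v\in\mathbb U}H(p(t),x(t),v)>\min_{v\in\mathbb U}H(p(t),x(t),v)\quad\text{for some }t\in[0,T]. \tag{1.4}$$
Condition (1.4) is not necessary for optimality. It excludes totally singular solutions, as well as solutions ending at a critical point of $g$. It also has to be verified on the whole level set. For linear systems with convex $g$ the same authors removed these drawbacks and obtained a necessary and sufficient condition.

In this paper we obtain such a condition for nonlinear systems. There are three results.

Theorem 2.1 keeps the hypotheses of Clarke et al. (1998) and contains their theorem. It replaces (1.3) by the constancy of the Hamiltonian along piecewise constant controls. It also allows all pairs of the level set to violate (1.4), as long as the degeneracy is of finite order in terms of Lie brackets.

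Theorem 2.2 makes no nondegeneracy assumption. If the system is analytic, or satisfies a rank condition, it characterizes the global maximizers of any continuous $g$ among the pairs which are not global minimizers. An example shows that for general $C^\infty$ systems no such characterization can be given in terms of derivatives of the data along the level set.

Theorem 2.3 is a quantitative version under the rank condition at $x_0$. It involves an approximate maximum principle and a bounded number of switchings, and its exponent is optimal.

Level set tests go back to Strekalovskii (1990, 1995), who treated convex functionals, and to Hiriart-Urruty and Ledyaev (1996), who treated maximization over a convex set. Later, Strekalovskii (2007) gave necessary and sufficient conditions for systems linear in the state, with a cost represented as a difference of convex functions. Pacheenburawana (2005) extended the level set approach to equality constrained programs, under a nondegeneracy assumption, and to free time control problems. Terminal constraints and free time are not considered here.

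Several of our tools come from geometric control. Varying switching times to fill an open set is the method of Sussmann and Jurdjevic (1972) and Krener (1974). The principle that a sufficiently rich control can be singular only if all brackets are annihilated underlies the universal nonsingular controls of Sontag (1992) and Coron (1994). It also underlies the deterministic Norris lemma of Hairer and Pillai (2013), and Gassiat and Suciu (2024) use it to keep gradient flows away from singular controls. Lemmas 3.1 and 4.3 below are elementary forms of this principle. Our argument rests on finding such controls *inside* every level set whose value is not extreme.

## 2. Basic assumptions and main theorems

The first two hypotheses are those of Clarke et al. (1998).

HYPOTHESIS A. *The maps $f$ and $f'_x$ are continuous on $\mathbb R^n\times\mathbb U$, and $\langle x,f(x,u)\rangle\le a(1+|x|^2)$ there for some constant $a$.*

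HYPOTHESIS B. *The function $g$ is differentiable.*

We use the following standard consequences of Hypothesis A (see Warga, 1972). All trajectories lie in one ball. In the uniform norm, a trajectory depends continuously on the control in $L^1$, and an adjoint arc depends continuously on the control and on its value at $0$ or at $T$.

A *relaxed* control $\mathbf m$ takes its values in the probability measures on $\mathbb U$, and $f$ and $H$ are then averaged with respect to $m(t)$. The relaxed trajectories form a compact set in which the ordinary ones are dense. So, for continuous $g$, the cost has a minimum $g_{\min}$ and a maximum $g_{\max}$ over the relaxed pairs, and these are its infimum and supremum over the ordinary pairs.

Throughout, $(\bar{\mathbf x},\bar{\mathbf m})$ is a candidate pair, ordinary or relaxed, and
$$c=g(\bar x(T)).$$
The candidate is a *global maximizer* if $c=g_{\max}$ and a *global minimizer* if $c=g_{\min}$. The level set $\mathcal L_c$ consists of all relaxed pairs with cost $c$. Unless another terminal value is indicated, $p(T)=g'(x(T))$.

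Theorem 2.1 of Clarke et al. (1998) concerns two conditions:

**C1.** *Every pair in $\mathcal L_c$ satisfies (1.3).*

**C2.** *Every pair in $\mathcal L_c$ satisfies (1.4).*

It states that, under Hypotheses A and B, C1 is necessary for the candidate to be a global maximizer, and that C1 and C2 together are sufficient.

Write $f_v=f(\cdot,v)$ and $[X,Y]=Y'X-X'Y$. The *brackets of length one* are the fields $f_v-f_w$ with $v,w\in\mathbb U$. Whenever a bracket $B$ of length $k$ is of class $C^1$, the fields $[f_v,B]$ are *brackets of length $k+1$*. Thus brackets are formed only as far as the smoothness of $f$ permits, and all of them are continuous. Let $D(x)$ be the linear span of their values at $x$. For smooth systems, $D(x)=\mathbb R^n$ is the strong accessibility rank condition.

We call a pair *flat* if
$$p(t)\perp D(x(t))\quad\text{for all }t\in[0,T].$$
By comparison, (1.4) fails as soon as $p(t)$ is orthogonal, for all $t$, to the brackets of length one.

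Along an ordinary pair, every adjoint arc and every $C^1$ field $B$ satisfy
$$\frac{d}{dt}\langle p(t),B(x(t))\rangle=\langle p(t),[f_{u(t)},B](x(t))\rangle\quad\text{for a.a. }t. \tag{2.1}$$

A *step control* takes values $v_0,\dots,v_k$ on consecutive intervals separated by switching times $0<t_1<\dots<t_k<T$. The corresponding pair is a *step pair*. By (2.1), the Hamiltonian $H(p(t),x(t),u(t))$ of a step pair is constant between switchings. It is therefore constant on $[0,T]$ exactly when
$$\langle p(t_i),f(x(t_i),v_{i-1})-f(x(t_i),v_i)\rangle=0,\qquad i=1,\dots,k. \tag{2.2}$$
These equalities follow from (1.3), because its right side is continuous in $t$.

THEOREM 2.1. *Let Hypotheses A and B hold. If the candidate is a global maximizer or a global minimizer, then*

**S1.** *The Hamiltonian is constant along every step pair in $\mathcal L_c$.*

*Conversely, S1 implies that the candidate is a global maximizer or a global minimizer, provided that*

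**S2.** *No ordinary pair in $\mathcal L_c$ is flat.*

*If $g'$ is continuous, it suffices to assume S2 for step pairs.*

One pair with cost below $c$ is enough to decide between the two alternatives.

To recover the theorem of Clarke et al., note that C1 implies S1 and that C2 implies S2. Moreover, a global minimizer satisfies (1.3) with $\min$ in place of $\max$, which is incompatible with (1.3) and (1.4) together.

Unlike C2, condition S2 can often be verified without knowing any pair of the level set. The next statement is a nonlinear counterpart of Corollary 2.1 of Clarke et al. (1998).

COROLLARY 2.1. *Let Hypotheses A and B hold, let $g_{\min}<g_{\max}$, and assume one of the following:*

(i) *$D(x_0)=\mathbb R^n$, and $g$ has no critical point with value $c$;*

(ii) *$D(x_0)=\mathbb R^n$, and $g$ is convex;*

(iii) *$f$ does not depend on $x_n$, $g(x)=x_n+g_0(x_1,\dots,x_{n-1})$, and $(0,\dots,0,1)\in D(x_0)$.*

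*Then the candidate is a global maximizer if and only if it is not a global minimizer and C1 holds. The same is true with S1 in place of C1.*

*Proof.* Necessity is clear. For sufficiency we check S2. In case (i), $p(T)\ne0$, so $p(0)\ne0$ and $p(0)$ is not orthogonal to $D(x_0)$. Case (ii) reduces to (i), since a critical point of a convex function is a global minimum, while $c>g_{\min}$. In case (iii), which is the Bolza problem, $p_n\equiv1$, so again $p(0)$ is not orthogonal to $D(x_0)$. □

EXAMPLE 2.1. Let $\dot x_1=u$, $\dot x_2=-\sin^{2k}x_1$ with $k\ge1$, and take $|u|\le1$, $x_0=0$, $g=x_2$, $c=0$. Every pair in $\mathcal L_0$ has $x\equiv0$ and $p\equiv(0,1)$. So C1 holds, while (1.4) fails for every such pair. Bracketing $f_1-f_0=(1,0)$ with $f_1$ a total of $2k$ times gives $(0,(2k)!)$ at the origin. Hence $D(0)=\mathbb R^2$, and Corollary 2.1 applies.

We now dispense with both S2 and Hypothesis B.

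HYPOTHESIS R. *One of the following holds.*

**R1.** *The trajectory of each ordinary pair in $\mathcal L_c$ passes through a point $x$ with $D(x)=\mathbb R^n$. (This is so if $D(x_0)=\mathbb R^n$.)*

**R2.** *Each field $f_v$ is real analytic.*

Under R1 put $N=\mathbb R^n$. Under R2 the linear span of the brackets is invariant under bracketing with every $f_v$, so by the Jacobi identity it is a Lie algebra of analytic fields. The theorem of Nagano (1966) then partitions $\mathbb R^n$ into connected immersed analytic submanifolds, called *leaves*, whose tangent space at each point $x$ is $D(x)$. The endpoints of all step pairs lie in a single leaf (Lemma 4.1), and we denote this leaf by $N$. If both R1 and R2 hold, either choice may be used. We give $N$ its manifold topology and put $d=\dim N$.

Let $y\in N$ and $g(y)=c$. A vector $\zeta\in\mathbb R^n$ is a *normal at $y$* if
$$\langle\zeta,z-y\rangle\le o(|z-y|)\quad\text{as }z\to y\text{ in }N\text{ with }g(z)\le c.$$
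These are the Fréchet normals to the sublevel set of $g$ in $N$. For differentiable $g$, let $\Sigma_c$ be the set of endpoints $y$ of step pairs in $\mathcal L_c$ at which $g'(y)\perp T_yN$.

THEOREM 2.2. *Let Hypotheses A and R hold, let $g$ be continuous, and suppose that the candidate is not a global minimizer. The following are equivalent.*

(a) *The candidate is a global maximizer.*

(b) *For every step pair in $\mathcal L_c$ and every normal $\zeta$ at $x(T)$, condition (1.3) holds with $p(T)=\zeta$.*

(c) *For every step pair in $\mathcal L_c$ and every normal $\zeta$ at $x(T)$, condition (2.2) holds with $p(T)=\zeta$.*

*If, in addition, $g$ is differentiable and $\Sigma_c$ has zero $(d-1)$-dimensional Hausdorff measure, then these statements are also equivalent to C1, and to S1.*

For instance, suppose that $D(x_0)=\mathbb R^n$, $n\ge2$, and $g$ is differentiable with countably many critical points. Then C1 alone is necessary and sufficient at every level above $g_{\min}$.

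The condition on $\Sigma_c$ cannot be omitted. For $\dot x=u$, $|u|\le1$, $x_0=0$, $g=x^3$, the level $c=0$ satisfies C1 although it is not extreme. The normal $\zeta=1$ in (b) does reject this level.

The next example shows that S2 and Hypothesis R cannot be omitted either.

EXAMPLE 2.2. Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ for $s\le0$. Consider the two problems
$$\dot x_1=u\in[0,1],\quad \dot x_2=\pm\theta(x_1),\quad x_0=(-1,0),\quad T=2,\quad g=x_2-\theta(-x_1).$$
The cost is negative if $x_1(2)<0$, is zero if $x_1(2)=0$, and has the sign $\pm$ if $x_1(2)>0$. Thus both problems have the same level set $\mathcal L_0$, and its trajectories stay in $\{x_1\le0\}$. Along them $p\equiv(0,1)$, so C1 holds, as does (b) with $N=\mathbb R^2$.

The data of the two problems agree to infinite order at every point of these trajectories. Yet $0$ is the global maximum in one problem and lies strictly between $g_{\min}$ and $g_{\max}$ in the other. Hence, for general $C^\infty$ data, no criterion using only derivatives of the data along $\mathcal L_c$ can be both necessary and sufficient.

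Our last theorem shows that the test tolerates errors. For a pair and an adjoint arc, put
$$G=\int_0^T\Big[\max_{v\in\mathbb U}H(p(t),x(t),v)-H(p(t),x(t),u(t))\Big]dt,$$
so that (1.3) means $G=0$.

THEOREM 2.3. *Let Hypothesis A hold. Suppose that each $f_v$ is of class $C^r$, $r\ge1$, and that the brackets of length at most $r$ span $\mathbb R^n$ at $x_0$. Then there are positive constants $\delta_0,\kappa,K$, independent of $g$ and $c$, with the following property.*

*Let $g$ be differentiable, and Lipschitz with constant $\lambda$ on the set of endpoints of trajectories. Let $0<\delta\le\delta_0$. If every step pair in $\mathcal L_c$ with at most $K/\delta$ switchings satisfies*
$$G<\kappa\,\delta^r\,|g'(x(T))|, \tag{2.3}$$
*then*
$$\min\{g_{\max}-c,\;c-g_{\min}\}\le K\lambda\delta. \tag{2.4}$$

*For every $r$ there is a system satisfying these assumptions for which the exponent in (2.3) cannot be lowered.*

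## 3. Proof of the main theorem

This section proves Theorem 2.1. Let $\mathcal U$ be the set of ordinary controls with the $L^1$ metric. It is complete, and step controls are dense in it. We write $E(\mathbf u)=x(T)$ and $J(\mathbf u)=g(E(\mathbf u))$.

Let $\Phi(t,s)$ be the fundamental matrix of $\dot z=f'_x(x(t),u(t))z$. Adjoint arcs satisfy $p(s)=\Phi(t,s)^{\top}p(t)$.

Fix values $v_0,\dots,v_k$. The endpoint $e(\tau)$ of the corresponding step control is a composition of flows. It is therefore a $C^1$ function of $\tau=(t_1,\dots,t_k)$ on the closed simplex $0\le t_1\le\dots\le t_k\le T$, and
$$\frac{\partial e}{\partial t_i}=\Phi(T,t_i)\big(f(x(t_i),v_{i-1})-f(x(t_i),v_i)\big). \tag{3.1}$$
The left side of (2.2) is thus $\langle p(T),\partial e/\partial t_i\rangle$.

If $c$ is $g_{\max}$ or $g_{\min}$, the switching times of any step pair in $\mathcal L_c$ form an interior extremum of $g\circ e$. This gives (2.2), so S1 is necessary.

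For the converse we introduce a second class of controls. Call $\mathbf u$ *saturated* if
$$\operatorname{meas}\{t\in I:u(t)\in Q\}>0 \tag{3.2}$$
for every interval $I\subset[0,T]$ of positive length and every nonempty relatively open $Q\subset\mathbb U$.

For fixed $I$ and $Q$, the controls satisfying (3.2) form an open set, because $\mathbb U\setminus Q$ is closed. This set is dense, because any control can be modified on a short subinterval of $I$. Countably many $I$ and $Q$ suffice, so the saturated controls form a dense $G_\delta$ subset of $\mathcal U$.

We shall use the following property of a saturated control:
$$\begin{gathered}\text{if }\varphi\text{ is continuous on }[0,T]\times\mathbb U\text{ and }\varphi(t,u(t))=0\text{ a.e.,}\\ \text{then }\varphi\equiv0.\end{gathered} \tag{3.3}$$
Indeed, otherwise $\varphi$ would have no zero on some product $I\times Q$, contrary to (3.2).

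LEMMA 3.1. *Let controls $\mathbf u_j$ converge to a saturated control $\mathbf u$, and let adjoint arcs $\mathbf p_j$ of $\mathbf u_j$ converge uniformly to an adjoint arc $\mathbf p$ of $\mathbf u$. Suppose that each $H(p_j(t),x_j(t),u_j(t))$ is a.e. constant. Then $p(t)\perp D(x(t))$ for all $t$.*

*Proof.* Passing to a subsequence which converges a.e., we find a constant $h$ with $H(p(t),x(t),u(t))=h$ a.e. By (3.3), $H(p(t),x(t),v)=h$ for all $t$ and $v$. So $\langle p(t),B(x(t))\rangle\equiv0$ for every bracket $B$ of length one.

Suppose that this identity holds for a bracket $B$ of class $C^1$. The function $\varphi(t,v)=\langle p(t),[f_v,B](x(t))\rangle$ is continuous by Hypothesis A, and $\varphi(t,u(t))=0$ a.e. by (2.1). Hence $\varphi\equiv0$ by (3.3). Induction on the length completes the proof. □

The *splice* of $\mathbf v$ and $\mathbf w$ at time $s$ is the control equal to $\mathbf v$ on $[0,s)$ and to $\mathbf w$ on $[s,T]$. As $s$ runs over $[0,T]$, the splices form a continuous path from $\mathbf w$ to $\mathbf v$. If $\mathbf v$ and $\mathbf w$ are within $\varepsilon$ of some control, the whole path is within $2\varepsilon$ of it. Splices of step controls are step controls, and splices of saturated controls are saturated.

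Now let $g$ be continuous and suppose that
$$g_{\min}<c<g_{\max}. \tag{3.4}$$
Let $F$ be the closure of $\{J>c\}$ in $\mathcal U$, let $O=\mathcal U\setminus F$, and let $Z$ be the boundary of $F$. We work with $Z$ because the full set $\{J=c\}$ may contain local extrema which no nearby path is forced to meet.

LEMMA 3.2. *Under (3.4), the closed set $Z$ is nonempty and $J=c$ on $Z$. The step controls belonging to $Z$ are dense in $Z$. The saturated controls belonging to $Z$ form a dense $G_\delta$ subset of $Z$.*

*Proof.* We have $J\ge c$ on $F$ and $J\le c$ on $O$, so $J=c$ on $Z$. Both $F$ and $O\supset\{J<c\}$ are nonempty. A path joining them must meet $Z$, so $Z\neq\emptyset$.

Let $\mathbf u\in Z$ and $\varepsilon>0$. The open $\varepsilon$-ball around $\mathbf u$ meets both of the open sets $O$ and $\{J>c\}$. Choose a step control in each intersection. The path of their splices meets $Z$, at a step control within $2\varepsilon$ of $\mathbf u$.

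The same argument applies to saturated controls. They form a $G_\delta$ set in $\mathcal U$, and hence in $Z$. □

We can now finish the proof. Assume S1 and, contrary to the assertion, (3.4).

The map $\mathbf u\mapsto g'(E(\mathbf u))$ is a pointwise limit of continuous maps, formed from difference quotients of $g$. By Baire's theorem, such a limit on a complete metric space is continuous at the points of a dense $G_\delta$ set (Kechris, 1995, Theorem 24.14). We apply this to the restriction of the map to $Z$. Together with Lemma 3.2, it yields a saturated control $\mathbf u\in Z$ at which this restriction is continuous.

Choose step controls $\mathbf u_j\in Z$ converging to $\mathbf u$. Then $g'(E(\mathbf u_j))\to g'(E(\mathbf u))$, so the corresponding adjoint arcs converge uniformly. By S1 each Hamiltonian is constant. Lemma 3.1 now shows that the pair generated by $\mathbf u$ is flat. It belongs to $\mathcal L_c$, which contradicts S2.

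If $g'$ is continuous, the argument applies to every saturated control in $Z$. Since brackets are continuous, flatness is then preserved under limits. So every control in $Z$ is flat, including the step controls, and S2 fails already for a step pair. Theorem 2.1 is proved. □

## 4. Proofs of Theorems 2.2 and 2.3

We begin with the properties of $N$ in the analytic case. They are essentially due to Sussmann and Jurdjevic (1972), and we include a proof of the form that we need.

LEMMA 4.1. *Let Hypothesis A and R2 hold. Along every step pair,*
$$\Phi(t,s)D(x(s))=D(x(t)). \tag{4.1}$$
*The endpoints of all step pairs lie in one leaf $N$, of dimension $\dim D(x_0)$. Each map $e$ is continuous from its closed simplex into $N$, and is of class $C^1$ into $N$ on the interior. The endpoints of the splices of two step controls form a continuous path in $N$.*

*Proof.* It suffices to prove (4.1) on an interval where the control is constant. There, for every adjoint arc and every bracket $B$, the function $\langle p(t),B(x(t))\rangle$ is analytic. If $p(s)\perp D(x(s))$, all its derivatives vanish at $s$ by (2.1), and so $p(t)\perp D(x(t))$. The roles of $s$ and $t$ can be exchanged, and (4.1) follows.

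By (4.1) and (3.1), $D(e(\tau))$ has the constant dimension $d=\dim D(x_0)$ and contains all the vectors $\partial e/\partial t_i$. Fix $\tau$, and choose brackets $B_1,\dots,B_d$ whose values form a basis of $D(e(\tau))$. They also give a basis of $D(e(\tau'))$ for $\tau'$ near $\tau$ in the simplex. Hence the curve $\gamma(s)=e(\tau+s(\tau'-\tau))$, $0\le s\le1$, solves an equation
$$\dot\gamma=\sum_{j=1}^d a_j(s)B_j(\gamma)$$
with continuous coefficients $a_j=O(|\tau'-\tau|)$.

The fields $B_j$ are tangent to the leaf through $e(\tau)$, so this equation can be solved in the leaf. For $\tau'$ close to $\tau$, that solution exists on $[0,1]$ and stays in any prescribed leaf neighborhood of $e(\tau)$. By uniqueness it coincides with $\gamma$. Since the simplex is connected, $e$ maps it continuously into one leaf. A $C^1$ map into $\mathbb R^n$ which is continuous into an immersed submanifold is $C^1$ into that submanifold.

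Finally, take two step controls with switching times $t_i$ and $t'_j$. Their splice at $s$ is described by the concatenated list of values and by the times $\min(t_i,s)$, $s$, $\max(t'_j,s)$. This is a continuous path in one closed simplex, and the remaining assertions follow. □

Under R1 the corresponding statements about $N=\mathbb R^n$ are evident. Put $V=\mathbb R^n$ under R1 and $V=D(x_0)$ under R2. In both cases, along a step pair, $\Phi(T,0)V=T_{x(T)}N$ and the vectors
$$b_i=\Phi(0,t_i)\big(f(x(t_i),v_{i-1})-f(x(t_i),v_i)\big)$$
belong to $V$.

Call a step control *regular* if the $b_i$ span $V$. Equivalently, $e$ is a submersion into $N$ at its switching times. The left side of (2.2) equals $\langle p(0),b_i\rangle$, so
$$\text{for a regular step control, (2.2) implies }p(T)\perp T_{x(T)}N. \tag{4.2}$$

LEMMA 4.2. *Let Hypotheses A and R hold, let $g$ be continuous, and assume (3.4). There is a connected open set $\Omega\subset N$ such that:*

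(i) *each point of $\Omega$ is the endpoint of a regular step control;*

(ii) *$\Omega$ contains a nonempty open set on which $g>c$, and a nonempty open set on which $g\le c$.*

*Proof.* Take a saturated control $\mathbf u\in Z$. We claim that all step controls near $\mathbf u$ are regular.

Otherwise there are step controls $\mathbf u_j\to\mathbf u$ and unit vectors $q_j\in V$ orthogonal to all the vectors $b_i$ of $\mathbf u_j$. The adjoint arc with $p_j(0)=q_j$ has constant Hamiltonian. Along a subsequence, $q_j\to q\in V$ with $|q|=1$. By Lemma 3.1, the adjoint arc of $\mathbf u$ with $p(0)=q$ satisfies $p(t)\perp D(x(t))$ for all $t$. Under R1 this makes $p$ vanish at some time, and hence everywhere. Under R2 it gives $q\perp V$. Both conclusions contradict $|q|=1$, and the claim follows.

Choose step controls $\mathbf v^+\in\{J>c\}$ and $\mathbf v^-\in O$ so close to $\mathbf u$ that all their splices are regular. By the submersion theorem, the endpoints of regular step controls form an open subset of $N$. Let $\Omega$ be the component of this set containing the path of endpoints of the splices.

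Near $E(\mathbf v^+)$ we have $g>c$. Small changes of the switching times of $\mathbf v^-$ give controls in $O$ whose endpoints fill a neighborhood of $E(\mathbf v^-)$ in $N$. On that neighborhood $g\le c$. □

*Proof of Theorem 2.2.* Assume (a). Take a step pair in $\mathcal L_c$, a normal $\zeta$ at $x(T)$, a time $t\in(0,T)$ which is not a switching time, and $v\in\mathbb U$. Replace the control by $v$ on $[t,t+\varepsilon)$. The new endpoint $y_\varepsilon$ satisfies $g(y_\varepsilon)\le c$ and tends to $x(T)$ in $N$. Moreover,
$$y_\varepsilon=x(T)+\varepsilon\,\Phi(T,t)\big(f(x(t),v)-f(x(t),u(t))\big)+o(\varepsilon).$$
The definition of a normal gives $H(p(t),x(t),v)\le H(p(t),x(t),u(t))$ for the adjoint arc with $p(T)=\zeta$. This proves (b), and (b) implies (c).

Suppose now that (a) fails. Then (3.4) holds, and we take $\Omega$ from Lemma 4.2. The set $S=\Omega\cap\{g\le c\}$ is nonempty, proper and closed in $\Omega$, so it has a boundary point in $\Omega$.

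Let $\psi$ be a local parametrization of $\Omega$ around that point. Choose a parameter $\xi\notin\psi^{-1}(S)$ sufficiently close to the parameter of the boundary point, and let $\eta$ be a point of $\psi^{-1}(S)$ nearest to $\xi$. Then $y=\psi(\eta)$ is a boundary point of $S$, so $g(y)=c$. Also,
$$\langle\xi-\eta,\eta'-\eta\rangle\le\tfrac12|\eta'-\eta|^2\quad\text{for all }\eta'\in\psi^{-1}(S).$$
Consequently, the vector $\zeta\in T_yN$ defined by $\psi'(\eta)^\top\zeta=\xi-\eta$ is a nonzero normal at $y$. Some regular step control ends at $y$. By (4.2), it violates (2.2) for $p(T)=\zeta$. So (c) fails, and the three statements are equivalent.

It remains to treat differentiable $g$ with $\Sigma_c$ of measure zero. We know that (a) implies C1 and that C1 implies S1. Suppose that S1 holds and (a) fails. By Lemma 4.2(i) and (4.2), the set $\Lambda=\Omega\cap\{g=c\}$ is contained in $\Sigma_c$, so it has zero $(d-1)$-dimensional measure. Here $d\ge1$, by Lemma 4.2(ii).

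In particular, $\Lambda$ has empty interior. By Lemma 4.2(ii), the open sets $\Omega\cap\{g>c\}$ and $\Omega\cap\{g<c\}$ are then both nonempty, and their union is dense in $\Omega$. Since $\Omega$ is connected, their closures have a common point in $\Omega$.

In a small coordinate ball around this point, choose two balls of equal radius, one in each set. Every segment joining a point of the first ball to its translate in the second meets $\Lambda$. The orthogonal projection along these segments therefore maps the part of $\Lambda$ in the coordinate ball onto a set containing a $(d-1)$-dimensional ball. Since the coordinates and the projection are Lipschitz, this contradicts the vanishing of the measure of $\Lambda$. □

For Theorem 2.3 we need a quantitative form of Lemma 3.1. From now on, $C$ denotes positive constants independent of $\delta$, of the control and of $g$.

LEMMA 4.3. *Under the assumptions of Theorem 2.3 on the system, there are a step function $w:[0,1]\to\mathbb U$ and constants $\kappa,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $u(t)=w(t/\delta)$ on $[0,\delta)$, then every adjoint arc of $\mathbf u$ satisfies $G\ge\kappa\delta^r|p(T)|$.*

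*Proof.* Finitely many brackets of length at most $r$ span $\mathbb R^n$ at $x_0$. Let $W\subset\mathbb U$ be the finite set of control values occurring in them, and fix $w_0\in W$. For words $\alpha$ over the alphabet $W$, of length $1\le|\alpha|\le r+1$, define
$$B_v=f_v-f_{w_0},\qquad B_{v\alpha}=[f_v,B_\alpha].$$
The vectors $B_\alpha(x_0)$ with $|\alpha|\le r$ span $\mathbb R^n$.

Let $\mathcal Y$ be the space of vectors $(Y_\alpha)_{1\le|\alpha|\le r}$ such that $Y_\alpha=0$ whenever $\alpha$ ends with $w_0$. For measurable $w:[0,1]\to W$, consider the linear system on $\mathcal Y$
$$\dot Y_\alpha=Y_{w(s)\alpha}\quad(|\alpha|<r),\qquad \dot Y_\alpha=0\quad(|\alpha|=r),\qquad Y(0)=\xi, \tag{4.3}$$
and put
$$\Gamma(w,\xi)=\int_0^1\Big[\max_{v\in W}Y_v(s)-Y_{w(s)}(s)\Big]ds.$$
This function is nonnegative, jointly continuous (with $w$ in $L^1$), and positively homogeneous in $\xi$.

Let $w$ be saturated as a control with values in $W$, and suppose that $\Gamma(w,\xi)=0$. By (3.3), all the functions $Y_v$, $v\in W$, coincide, so they equal $Y_{w_0}=0$. If $Y_\alpha\equiv0$ and $|\alpha|<r$, then (4.3) and (3.3) give $Y_{v\alpha}\equiv0$ for all $v\in W$. By induction $\xi=0$.

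Thus $\Gamma(w,\cdot)$ is positive on the unit sphere of $\mathcal Y$. By compactness this remains true for a nearby step function, which we fix and again call $w$. There is then $\gamma>0$ with $\Gamma(w,\xi)\ge\gamma|\xi|$ for all $\xi\in\mathcal Y$.

Let $\delta\le\min(1,T)$, and let $\mathbf u$ and $\mathbf p$ be as in the statement. Put
$$y_\alpha(s)=\delta^{|\alpha|-1}\langle p(\delta s),B_\alpha(x(\delta s))\rangle,\qquad 0\le s\le1.$$
The ratio $|p(t)|/|p(T)|$ is bounded above and below by positive constants when $\mathbf p\ne0$. So the spanning property gives
$$|y(0)|\ge C^{-1}\delta^{r-1}|p(T)|.$$
By (2.1), $y$ satisfies the equations in (4.3) with $|\alpha|<r$ exactly, and $|\dot y_\alpha|\le C\delta^r|p(T)|$ for $|\alpha|=r$. By Gronwall's inequality, $y$ differs from the solution of (4.3) with $\xi=y(0)$ by at most $C\delta^r|p(T)|$. Therefore
$$G\ge\delta\int_0^1\Big[\max_{v\in W}y_v(s)-y_{w(s)}(s)\Big]ds\ge\delta\big(\gamma C^{-1}\delta^{r-1}-C\delta^r\big)|p(T)|.$$
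The assertion follows for small $\delta_0$. □

*Proof of Theorem 2.3.* We first show that every control $\mathbf u$ admits a step approximation $\mathbf v$ such that:

- $v(t)=w(t/\delta)$ on $[0,\delta)$;
- $\mathbf v$ has at most $C/\delta$ switchings;
- $|E(\mathbf v)-E(\mathbf u)|\le C\delta$.

This is the usual chattering construction. Let $\mathbf x$ be the trajectory of $\mathbf u$, and divide $[0,T]$ into $\lceil T/\delta\rceil$ equal intervals. On an interval with left end $s$, the mean value of $f(x(s),u(\cdot))$ lies in the convex hull of $f(x(s),\mathbb U)$. By Carathéodory's theorem it is also the mean value of $f(x(s),v(\cdot))$ for a step function $v$ with at most $n+1$ pieces.

Since $f$ is bounded and Lipschitz in $x$ on a ball containing all trajectories, the resulting control satisfies
$$\Big|\int_0^t\big(f(x(s),v(s))-f(x(s),u(s))\big)ds\Big|\le C\delta\quad\text{for all }t.$$
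A bound of this form persists when $\mathbf v$ is redefined on $[0,\delta)$ as required. Gronwall's inequality then gives the estimate for the endpoints.

Let $K$ be large compared with these constants, and suppose that (2.4) fails. Then there are controls with costs above $c+K\lambda\delta$ and below $c-K\lambda\delta$. Their approximations $\mathbf v^\pm$ satisfy $J(\mathbf v^-)<c<J(\mathbf v^+)$. Some splice of $\mathbf v^-$ and $\mathbf v^+$ therefore has cost exactly $c$. It has at most $K/\delta$ switchings and equals $w(t/\delta)$ on $[0,\delta)$. By Lemma 4.3 it violates (2.3). This proves the estimate.

We turn to sharpness. For $r=1$, take $\dot x=u$, $|u|\le1$, $x_0=0$ and $g=x$. Then $G=g_{\max}-c$ on $\mathcal L_c$, so the exponent cannot be lowered.

For $r\ge2$, let $\sigma(s)=\sin^{r-1}s$ and consider
$$\dot x_1=u^2,\qquad \dot x_2=u\,\sigma(x_1),\qquad \mathbb U=\{-1,0,1\},\quad x_0=0,\quad T=1.$$
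At the origin, $f_1-f_0=(1,0)$. Bracketing $f_1-f_{-1}$ with $f_1$ a total of $r-1$ times gives $(0,2(r-1)!)$ there. So the assumptions of the theorem hold. Since $|u|=u^2$, every trajectory satisfies
$$|x_2(1)|\le x_1(1)^r/r. \tag{4.4}$$

Let $0<\rho\le1/4$, and put $\chi(s)=s^2/(s+\rho)$ for $s\ge0$ and $\chi(s)=0$ for $s<0$. Take $g=x_2+\phi(x_1)$, where
$$\phi(s)=4^r\rho^{r-1}(2\rho-s)+\chi(\rho-s)-8\chi(s-3\rho).$$
These functions $g$ are of class $C^1$, with a Lipschitz constant independent of $\rho$. We have

- $\phi\ge4^r\rho^r$ on $[0,\rho]$, and $\phi(0)\ge\rho/2$;
- $\phi\le-4^r\rho^r$ on $[3\rho,4\rho]$;
- $\phi(s)\le-s$ on $[4\rho,1]$.

Hence $g_{\max}\ge\rho/2$ and $g_{\min}\le-1/2$. Take $c=0$. By (4.4), every ordinary pair in $\mathcal L_0$ has $\rho<x_1(1)<3\rho$, and therefore $p(1)=(-4^r\rho^{r-1},1)$. The adjoint equation gives $p_2\equiv1$ and
$$|p_1(t)-p_1(1)|\le\sigma(x_1(1))\le(3\rho)^{r-1}.$$
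It follows that $H(p(t),x(t),0)=0$ and
$$-2\cdot4^r\rho^{r-1}<H(p(t),x(t),\pm1)<0.$$
The set where $u\ne0$ has measure $x_1(1)<3\rho$. Thus every ordinary pair in $\mathcal L_0$ satisfies
$$G\le6\cdot4^r\rho^r\,|g'(x(1))|,$$
whereas the left side of (2.4) is at least $\rho/2$.

If the theorem held with an exponent $0<r'<r$, we could apply it with $\delta$ of order $\rho^{r/r'}$. It would give $\rho/2=O(\rho^{r/r'})$ as $\rho\to0$, which is false. □
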